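\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\lam}{\underline{\lambda}_A}

\title{A Short Proof for Distributed Least-Squares Gradient Tracking
with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the privacy, convergence
and accuracy theorem of Liu, Wang, Guo, Wu and Su for a gradient-tracking
least-squares solver. Privacy follows from one scalar integral, convergence
from two inequalities for an eigenvector, and accuracy from one linear
identity. The theorem needs a correction: as printed it is false, because
the noise is truncated at a level of order $1/\sqrt n$ for $n$ agents, where
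$1/n$ is necessary. At the corrected level we prove all three conclusions,
with an explicit stepsize and rate and a smaller error bound. At the printed
level the same proof gives privacy, and gives the other two conclusions
conditionally on an event of probability at least $2/3$. A counterexample
shows that the corrected range of truncation levels is sharp up to its
endpoint.
\end{abstract}

\section{Introduction}

Gradient tracking lets a network minimize a sum of local costs at a linear
rate \cite{QuLi,NOS}, but its messages reveal information about those costs.
For quadratic costs, Liu, Wang, Guo, Wu and Su \cite{Source} perturb the
data once, before the iteration starts. Each local Hessian receives
truncated Laplacian noise, and each linear term receives Gaussian noise.
Their main result \cite[Theorem~1]{Source} asserts differential privacy,
linear convergence and a mean-square error bound. Its proof quotes the
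privacy theorems for the two noises \cite{Geng,BalleWang}, the composition
and post-processing rules, and a convergence theorem for gradient tracking.

Most of the work lies in the last of these. The perturbed local Hessians can
be indefinite, so results that assume convex local costs, such as
\cite[Theorem~1]{QuLi} or the small-gain analysis in \cite{NOS}, do not
apply as stated. Strong convexity of the sum is known to suffice
\cite{SDS,LiSu}. The simplest proof of this that we know is that of Li and
Su \cite{LiSu}, which follows \cite{QuLi}. It estimates the increment of the
iterates and the size of the tracker, derives three coupled error
recursions, and applies a determinant criterion for nonnegative $3\times3$
matrices.

For quadratic costs the iteration is linear and can be studied through its
spectrum, as in \cite{Yang,Bin}. Recently, Tian, Chai and Xu \cite{Tian}
found exact worst-case rates for strongly convex local costs from transfer
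functions, the Routh criterion and the small-gain theorem. Wang et al.\
\cite{Wang} bounded the spectral radius of a variant with positive scalar
Hessians by a Schur complement and a homotopy.

Here we estimate an eigenvector directly. The tracker can then be
eliminated exactly, and the increment is a scalar multiple of the vector
itself. Two inequalities remain, and they contradict each other unless the
eigenvalue is small enough. No error recursion, comparison matrix,
determinant or stability criterion is needed. We also prove the privacy
statement directly, so no result on optimization or privacy is quoted.

The theorem cannot be proved exactly as printed. The proof in \cite{Source}
bounds a sum of $n$ noises, each at most $\bar\gamma$ in modulus, by
$\sqrt n\,\bar\gamma$, whereas the sum can approach $n\bar\gamma$. We show
that the solver can then diverge and that its mean-square error can be
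infinite. We prove the whole theorem once $\sqrt n$ is replaced by $n$ in
the choice of $\bar\gamma$, and a conditional form for the original choice.
The second solver of \cite{Source} rests on a result quoted there from other
work and is not considered.

Section~\ref{sec-2} fixes the setting, Section~\ref{sec-3} states the solver
and the theorem, and Section~\ref{sec-4} gives the counterexample.
Section~\ref{sec-5} concludes. The proofs are in the Appendix.

{\bf Notation}. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_n$ for the all-ones
vector. The eigenvalues of a symmetric matrix are
$\lambda_1\le\lambda_2\le\cdots$. With $\Phi$ the standard normal
distribution function and $\epsilon,r>0$, put
\[
\kappa_\epsilon(r)=\Phi\Big(\frac r2-\frac\epsilon r\Big)
-e^\epsilon\,\Phi\Big(-\frac r2-\frac\epsilon r\Big).
\]
Since $\kappa_\epsilon'(r)=\Phi'(r/2-\epsilon/r)>0$, this function is
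increasing. It maps $(0,\infty)$ onto $(0,1)$, and $\bar\kappa_\epsilon$ is
its inverse.

\section{Problem Statement}\label{sec-2}

The setting is that of \cite{Source}. Each of $n\ge2$ agents has a cost
\[
f_i(x)=\tfrac12x^\top A_ix+B_i^\top x+C_i,\qquad x\in\mathbb R^m,
\]
where $A_i$ is symmetric and possibly indefinite. Put $A=\sum_iA_i$ and
$B=\sum_iB_i$.

\begin{assumption}\label{ass-1}
$A\succeq\lam I$ for some $\lam>0$.
\end{assumption}

The agents seek the minimizer $x^\ast=-A^{-1}B$ of $\sum_if_i$. The private
vector $\theta_i$ of agent $i$ lists the upper-triangular entries of $A_i$
and the entries of $B_i$. Two such vectors are \emph{$\mu$-adjacent} if they
differ in exactly one coordinate, and there by at most $\mu$. Let
$\mathcal M(\theta_i)$ be the sequence of all messages sent in the network,
with the other agents' data and the solver's parameters held fixed.

\begin{definition}
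The solver is $(\epsilon,\delta)$-differentially private under
$\mu$-adjacency if
\[
\mathbb P(\mathcal M(\theta_i)\in\mathbb M)\le
e^\epsilon\,\mathbb P(\mathcal M(\theta_i')\in\mathbb M)+\delta
\]
for every $i$, all $\mu$-adjacent $\theta_i,\theta_i'$ and every measurable
set $\mathbb M$.
\end{definition}

Messages travel along a connected undirected graph. Its weights
$w_{ij}=w_{ji}$ are positive on edges and zero elsewhere, and
$\sum_jw_{ij}<1$. Its Laplacian $L$ therefore satisfies
$0=\lambda_1(L)<\lambda_2(L)\le\lambda_n(L)<2$, so
\[
\rho:=\max\{|1-\lambda_2(L)|,\,|1-\lambda_n(L)|\}<1 .
\]

\section{The Private Gradient-Tracking Solver}\label{sec-3}

Fix a truncation level $\bar\gamma>0$, numbers $\epsilon>0$ and
$c\in(0,1)$, and $\mu,\delta,\sigma_\eta$ with
\begin{equation}\label{eq:budget}
\mu=c\bar\gamma,\quad
\frac{e^\epsilon-1}{2(e^{\epsilon/c}-1)}\le\delta<\frac12,\quad
\sigma_\eta\ge\frac{\mu}{\bar\kappa_\epsilon(\delta)} .
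\end{equation}
The truncated Laplacian density is
\[
p(y)=\frac{\epsilon\,e^{-\epsilon|y|/\mu}}{2\mu(1-e^{-\epsilon/c})}
\quad\text{for }|y|\le\bar\gamma,
\]
and zero elsewhere. Its variance is denoted by $\sigma_\gamma^2$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1} The solver of \cite{Source}, with stepsize
$\beta>0$
\smallskip\hrule\smallskip
\begin{itemize}
\item[1.] Agent $i$ forms a symmetric matrix $G_i$ by adding a noise of
density $p$ to each upper-triangular entry of $A_i$. It forms $H_i$ by
adding an $\mathcal N(0,\sigma_\eta^2)$ noise to each entry of $B_i$. All
noises are independent.
\item[2.] It sets $x_i(0)=0$ and $s_i(0)=H_i$.
\item[3.] At each time $t$ it sends $(x_i,s_i)$ to its neighbors and
computes the values for time $t+1$,
\begin{align*}
x_i^+&=x_i+\textstyle\sum_jw_{ij}(x_j-x_i)-\beta s_i,\\
s_i^+&=s_i+\textstyle\sum_jw_{ij}(s_j-s_i)+G_i(x_i^+-x_i).
\end{align*}
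\end{itemize}
\hrule\medskip

Write $G=\sum_iG_i=A+\Omega_A$ and $H=\sum_iH_i=B+\Omega_B$. The matrix $G$
is almost surely invertible, and we put $x(\infty)=-G^{-1}H$. For
$d\in(0,1)$ and $\bar\gamma=d\lam/(\sqrt n\,m)$, Theorem~1 of \cite{Source}
claims privacy, linear convergence of each $x_i(t)$ to $x(\infty)$ for all
small $\beta$, and
\begin{equation}\label{eq:printed}
\mathbb E\|x(\infty)-x^\ast\|^2\le
\frac{2nm^2\sigma_\gamma^2\|x^\ast\|^2+2nm\sigma_\eta^2}{(1-d)^2\lam^2}.
\end{equation}
Its proof treats the event
\[
\mathcal C=\{G\succeq(1-d)\lam I\}
\]
as certain. We keep this event in the statement, so that one theorem covers
both the printed and the corrected level. Define the deterministic constants
\begin{gather*}
K=\max_i\|A_i\|+m\bar\gamma,\qquad \ell=\frac{(1-d)\lam}{n},\\
\beta^\ast=\frac{(1-\rho)^2\,\ell}{24K^2}.
\end{gather*}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass-1} and \eqref{eq:budget} hold, and let
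$d\in(0,1)$, $\bar\gamma\le d\lam/(\sqrt n\,m)$ and
$\beta\in(0,\beta^\ast)$. Then Algorithm~1 has the following properties.
\begin{itemize}
\item[i).] {\bf (Privacy)} It is $(\epsilon,\delta)$-differentially private
under $\mu$-adjacency.
\item[ii).] {\bf (Convergence)} On $\mathcal C$,
$\|x_i(t)-x(\infty)\|=\mathcal O(\alpha_1^t)$ for every $i$, where
$\alpha_1=1-\beta\ell/2\in(0,1)$.
\item[iii).] {\bf (Accuracy)}
\[
\mathbb E\big[\|x(\infty)-x^\ast\|^2\,\big|\,\mathcal C\big]\le
\frac{nm(\sigma_\gamma^2\|x^\ast\|^2+\sigma_\eta^2)}
{\mathbb P(\mathcal C)\,(1-d)^2\lam^2}.
\]
\item[iv).] {\bf (Convexity)} $\mathbb P(\mathcal C)\ge2/3$. If
$\bar\gamma\le d\lam/(nm)$, then $\mathcal C$ always occurs.
\end{itemize}
\end{theorem}

\begin{remark}
At the corrected level $\bar\gamma=d\lam/(nm)$ the conditioning disappears.
All three claims of \cite{Source} then hold, and the two terms of
\eqref{eq:printed} improve by factors $2m$ and $2$. At the printed level,
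$1/\mathbb P(\mathcal C)<2$, so \eqref{eq:printed} holds conditionally on
$\mathcal C$. The proof of i) works for all $\bar\gamma>0$ and $\beta>0$.
\end{remark}

\begin{remark}
Several ingredients of the proof are known. The two integrals in i) are
those of \cite{Geng} and \cite{BalleWang}; see \cite{Vinterbo} for general
symmetric log-concave noise. In ii), the invariant subspace is used in
\cite{Bin}, the estimate of the average is the one in \cite{QuLi,LiSu}, and
multiplying gains around a loop is the idea of \cite{NOS}. The factor
$(z-1)/(z-\lambda)^2$ behind \eqref{eq:dis} appears in \cite{Tian}, and a
similar factor is bounded in \cite{Wang}. The simplification comes from
applying these estimates to a single eigenvector. This uses the linearity of
the iteration, whereas \cite{QuLi,NOS,SDS,LiSu} also treat nonquadratic
costs.
\end{remark}

\section{Case Studies}\label{sec-4}

This section shows that the correction is necessary.

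\begin{proposition}\label{prop}
Let $A=\lam I$ and $\bar\gamma>\lam/(nm)$.
\begin{itemize}
\item[i).] The event $\{\lambda_1(G)<0\}$ has positive probability, and
$\mathbb E\|x(\infty)-x^\ast\|^2=\infty$.
\item[ii).] For each $\beta>0$, the sequence $(x_1(t),\dots,x_n(t))$ is
almost surely unbounded on this event.
\end{itemize}
\end{proposition}

The printed level exceeds $\lam/(nm)$ whenever $d\sqrt n>1$. For all such
$d$, the convergence and accuracy claims of \cite{Source} are both false.
Letting $\beta^\ast$ depend on the noise does not help: by Fubini's theorem,
almost every outcome in the event diverges for almost every $\beta$. On the
other hand, as $d$ ranges over $(0,1)$, Theorem~\ref{thm} covers every
$\bar\gamma<\lam/(nm)$ without conditioning.

For example, take $n=4$, $m=1$, $A_i=1$, $\lam=4$ and $d=3/4$, with
$\epsilon=1$, $c=1/2$ and $\delta=1/4$. The printed level is
$\bar\gamma=3/2$. With positive probability all four Hessian noises are
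below $-1$, and then every perturbed cost is strictly concave. The corrected
level is $3/4$, which ensures $G\ge1$.

\begin{remark}
Keep the printed level and let $d\sqrt n<1$. Theorem~\ref{thm}, applied with
$d\sqrt n$ in place of $d$, holds without conditioning and has
$(1-d\sqrt n)^2$ in the denominator. This gives \eqref{eq:printed} itself
when $d\sqrt n\le1-1/\sqrt2$. For $1-1/\sqrt2<d\sqrt n\le1$ we claim
\eqref{eq:printed} only conditionally, and the unconditional bound can fail
in this range. Indeed, for $n=2$, $m=1$, $A=\lam$ and $d=1/\sqrt2$, the
density of $G$ vanishes only linearly at $0$. Hence $\mathbb E\,G^{-2}$ and
the mean-square error are infinite.
\end{remark}

\section{Conclusion}\label{sec-5}

The three guarantees of the private gradient-tracking solver follow from one
integral, two inequalities and one identity, with no convexity assumption on
the local costs. They hold without conditioning when the Hessian noise is
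truncated below $\lam/(nm)$. Above that level privacy persists, but
convergence and accuracy can fail.

\appendix

\subsection{Proof of Theorem~\ref{thm}}

\emph{i).} Adjacent data differ in one coordinate by some $a$ with
$0<|a|\le\mu$. Let $\xi$ be the noise added to that coordinate and $q$ its
density, and condition on all other noises. The messages are then a fixed
function of this one perturbed coordinate. For every Borel set $U$,
\begin{multline*}
\mathbb P(\xi\in U)-e^\epsilon\,\mathbb P(\xi+a\in U)\\
\le\int\max\{q(y)-e^\epsilon q(y-a),\,0\}\,dy ,
\end{multline*}
so it suffices to bound this integral by $\delta$. As $q$ is even, we may
take $a>0$.

Let $q=p$. For $y\in[-\bar\gamma+\mu,\bar\gamma]$, the point $y-a$ lies in
the support and $|y-a|\le|y|+\mu$, so the integrand vanishes. Since
$\mu<\bar\gamma$, the integral is at most
\[
\int_{-\bar\gamma}^{-\bar\gamma+\mu}p(y)\,dy
=\frac{e^\epsilon-1}{2(e^{\epsilon/c}-1)}\le\delta .
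\]
Let $q$ be Gaussian, and put $r=a/\sigma_\eta\le\bar\kappa_\epsilon(\delta)$.
The integrand is positive exactly when $y/\sigma_\eta<r/2-\epsilon/r$, so
the integral equals $\kappa_\epsilon(r)\le\delta$.

\medskip
\emph{ii).} Let $D=\operatorname{diag}(G_1,\dots,G_n)$ and
\[
W=(I_n-L)\otimes I_m,\quad
J=\tfrac1n\mathbf 1_n\mathbf 1_n^\top\otimes I_m,\quad \Pi=I-J .
\]
Then $J$ and $\Pi$ are orthogonal projections, $JW=WJ=J$, $\|W\Pi\|=\rho$
and $\|D\|\le K$. On $\mathcal C$ the eigenvalues of $G/n$ lie in
$[\ell,K]$. Also, $\beta<\beta^\ast$ gives $\beta\ell\le\beta K<1-\rho$.

Stack the errors $x_i-x(\infty)$ into $e$ and the trackers $s_i$ into $s$.
One step of the solver is the linear map
\begin{equation}\label{eq:map}
e^+=We-\beta s,\qquad s^+=Ws+D(e^+-e).
\end{equation}
It conserves $J(s-De)$, which is zero at $t=0$ because $H+Gx(\infty)=0$. So
it suffices to show that every eigenvalue of \eqref{eq:map} on the invariant
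subspace $\{Js=JDe\}$ has modulus less than $\alpha_1$.

Suppose that $(e,s)$ is a complex eigenvector in this subspace, with
eigenvalue $z$ and $|z|\ge\alpha_1$. Then $\beta s=-(zI-W)e$, so $e\ne0$.
Substituting this into $Js=JDe$ and $(zI-W)\Pi s=(z-1)\Pi De$ gives
\begin{align}
zJe&=(I-\beta JD)Je-\beta JD\,\Pi e,\label{eq:avg}\\
(zI-W)^2\,\Pi e&=-\beta(z-1)\,\Pi De.\label{eq:dis}
\end{align}

On the range of $J$, the map $JD$ acts as $G/n$ on each block. Hence
\eqref{eq:avg} gives
$\alpha_1\|Je\|\le(1-\beta\ell)\|Je\|+\beta K\|\Pi e\|$, that is,
$\|Je\|\le(2K/\ell)\|\Pi e\|$. Therefore
\begin{equation}\label{eq:one}
\|e\|\le\frac{3K}{\ell}\,\|\Pi e\| .
\end{equation}
On the range of $\Pi$, the map $W$ has norm $\rho$, while
$|z|\ge\alpha_1>(1+\rho)/2$. Hence \eqref{eq:dis} gives
\begin{equation}\label{eq:two}
\|\Pi e\|\le\frac{\beta K(|z|+1)}{(|z|-\rho)^2}\,\|e\|
\le\frac{8\beta K}{(1-\rho)^2}\,\|e\| ,
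\end{equation}
because $(r+1)/(r-\rho)^2$ decreases for $r>\rho$. Together, \eqref{eq:one}
and \eqref{eq:two} yield $\|e\|\le(\beta/\beta^\ast)\|e\|<\|e\|$, a
contradiction.

\medskip
\emph{iii).} Since $Ax^\ast=-B$,
\[
G\,(x(\infty)-x^\ast)=-(\Omega_Ax^\ast+\Omega_B).
\]
The entries of any one row of $\Omega_A$ are independent of each other and
of $\Omega_B$, with mean zero and variance $n\sigma_\gamma^2$. So each of
the $m$ coordinates on the right has second moment
$n(\sigma_\gamma^2\|x^\ast\|^2+\sigma_\eta^2)$. The claim follows, because
$\|G^{-1}\|\le1/((1-d)\lam)$ on $\mathcal C$ and
$\mathbb E[Y\,|\,\mathcal C]\le\mathbb EY/\mathbb P(\mathcal C)$ for
$Y\ge0$.

\medskip
\emph{iv).} The event $\mathcal C$ occurs whenever $\|\Omega_A\|_F\le d\lam$.
Each entry of $\Omega_A$ is at most $n\bar\gamma$ in modulus, so
$\|\Omega_A\|_F\le nm\bar\gamma$, which proves the second claim. For the
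first, $p$ is even and decreases in $|y|$, so $\sigma_\gamma^2$ is at most
the variance $\bar\gamma^2/3$ of the uniform law on
$[-\bar\gamma,\bar\gamma]$. By Markov's inequality,
\[
1-\mathbb P(\mathcal C)\le\frac{\mathbb E\|\Omega_A\|_F^2}{d^2\lam^2}
=\frac{nm^2\sigma_\gamma^2}{d^2\lam^2}
\le\frac{\sigma_\gamma^2}{\bar\gamma^2}\le\frac13 .\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop}}

\emph{i).} The upper-triangular entries of $\Omega_A$ are independent, with
a continuous positive density on $(-n\bar\gamma,n\bar\gamma)$. This interval
contains $-\lam/m$. So the density of $G$ is bounded away from zero near
$G^\circ=\lam(I-\mathbf 1_m\mathbf 1_m^\top/m)$, and $\lambda_1(G^\circ)=0$.

Write $G=G^\circ+Z+\tau I$ with $Z$ of trace zero. Then
$\lambda_1(G)=\tau+\lambda_1(G^\circ+Z)$ and
$|\lambda_1(G^\circ+Z)|\le\|Z\|$. Integrating over small $Z$ shows that
$\lambda_1(G)$ has a density bounded away from zero near $0$. Hence
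$\mathbb P(\lambda_1(G)<0)>0$ and $\mathbb E\,\lambda_1(G)^{-2}=\infty$.
Given $G$, the vector $x(\infty)$ has covariance $n\sigma_\eta^2G^{-2}$, so
\[
\mathbb E\|x(\infty)-x^\ast\|^2\ge
n\sigma_\eta^2\,\mathbb E\,\lambda_1(G)^{-2}=\infty .
\]

\emph{ii).} Condition on $G_1,\dots,G_n$, and let $u$ be a unit vector with
$u^\top Gu<0$. For real $z$, consider the symmetric matrix
\[
Q(z)=(zI-W)^2+\beta(z-1)D .
\]
It is positive definite for large $z$. Its quadratic form at
$\mathbf 1_n\otimes u$ is $(z-1)(n(z-1)+\beta u^\top Gu)$, which is negative
for $z$ slightly above $1$. By continuity, $Q(z)v=0$ for some $z>1$ and some
real $v\ne0$, neither of which depends on the $H_i$.

Suppose that the stacked iterates $x(t)$ are bounded. Then so is
$s(t)=(Wx(t)-x(t+1))/\beta$, and the series
$\hat x=\sum_{t\ge0}z^{-t}x(t)$ and $\hat s=\sum_{t\ge0}z^{-t}s(t)$
converge. Summing the updates with $x(0)=0$ gives
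\begin{align*}
(zI-W)\hat x&=-\beta\hat s,\\
(zI-W)\hat s&=z\,s(0)+(z-1)D\hat x .
\end{align*}
Thus $Q(z)\hat x=-\beta z\,s(0)$, which forces $v^\top s(0)=0$. This has
probability zero, because $s(0)$ is a nondegenerate Gaussian vector
independent of the $G_i$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Source} W.~Liu, L.~Wang, F.~Guo, Z.~Wu, and H.~Su, ``Distributed
least-squares optimization solvers with differential privacy,''
arXiv:2403.01435, 2024.

\bibitem{QuLi} G.~Qu and N.~Li, ``Harnessing smoothness to accelerate
distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5,
no.~3, pp.~1245--1260, 2018.

\bibitem{NOS} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric
convergence for distributed optimization over time-varying graphs,''
\emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2597--2633, 2017.

\bibitem{Geng} Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar, ``Tight analysis of
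privacy and utility tradeoff in approximate differential privacy,'' in
\emph{Proc. AISTATS}, PMLR 108, 2020, pp.~89--99.

\bibitem{BalleWang} B.~Balle and Y.-X. Wang, ``Improving the Gaussian
mechanism for differential privacy: Analytical calibration and optimal
denoising,'' in \emph{Proc. ICML}, 2018.

\bibitem{SDS} Y.~Sun, A.~Daneshmand, and G.~Scutari, ``Distributed
optimization based on gradient-tracking revisited: Enhancing convergence
rate via surrogation,'' arXiv:1905.02637, 2019.

\bibitem{LiSu} J.~Li and H.~Su, ``Gradient tracking: A unified approach to
smooth distributed optimization,'' arXiv:2202.09804, 2022.

\bibitem{Yang} T.~Yang, J.~George, J.~Qin, X.~Yi, and J.~Wu, ``Distributed
least squares solver for network linear equations,'' arXiv:1810.00156, 2018.

\bibitem{Bin} M.~Bin, I.~Notarnicola, L.~Marconi, and G.~Notarstefano, ``A
system theoretical perspective to gradient-tracking algorithms for
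distributed quadratic optimization,'' arXiv:1911.06665, 2019.

\bibitem{Tian} Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence
rates of distributed gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{Wang} Y.~Wang, L.~Ballotta, R.~Carli, A.~Iannelli, X.~Cao, and
L.~Schenato, ``Adaptive stepsizes with certified convergence in distributed
gradient tracking with quadratic costs,'' arXiv:2608.03548, 2026.

\bibitem{Vinterbo} S.~A. Vinterbo, ``Differential privacy for symmetric
log-concave mechanisms,'' in \emph{Proc. AISTATS}, PMLR 151, 2022,
pp.~6270--6291.

\end{thebibliography}
\end{document}
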